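\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathfrak G}
\newcommand{\A}{\mathcal A}
\newcommand{\NN}{\mathcal N}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\halt}{f_{\mathrm{halt}}}
\newcommand{\rec}[2]{\mathrm{rec}[#1]\text{-}#2}
\newcommand{\Send}{\textsc{Send}}
\newcommand{\Receive}{\textsc{Receive}}
\newcommand{\Load}{\textsc{Load}}

\title{Recurrent Graph Neural Networks, Arithmetic Circuits\\ and Odd Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
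\maketitle

\begin{abstract}
We give a short proof of the theorem of Barlag, Holzapfel, Strieker, Virtema and Vollmer that recurrent graph neural networks (GNNs) and recurrent arithmetic circuits over the reals simulate each other. The proof rests on one identity: the entries of a tuple are the odd power sums of suitable affine functions of those entries. A node that sees only a multiset can therefore read an ordered tuple, and a whole iteration of a circuit takes two layers. In the other direction, a single loop handles all forms of recurrence. The argument also strengthens the theorem: networks with outer recurrence need no sign gates in their nodes, and networks with inner recurrence simulate all circuits, not only symmetric ones.
\end{abstract}

\section{Introduction}

A graph neural network (GNN) repeatedly updates the value of each node of a graph from its own value and the multiset of its neighbours' values. What such networks can express has been described by logics \citep{Barcelo} and by Boolean threshold circuits \citep{Grohe}. To compare them with a model that also computes with real numbers, \citet{B24} introduced circuit GNNs (C-GNNs), whose updates are computed by arithmetic circuits.

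Recurrent GNNs run until a halting condition holds; see \citet{Pflueger}, \citet{Bollen} and \citet{RG} for their expressive power. \citet{B26} allowed recurrence both in the sequence of layers of a C-GNN (\emph{outer recurrence}) and in the circuits at its nodes (\emph{inner recurrence}). Their main result is that recurrent C-GNNs and recurrent arithmetic circuits simulate each other.

\medskip\noindent\textbf{Our contributions.}
We prove both directions of this result from the definitions, for all the circuit classes for which it was stated.

The harder direction is from circuits to networks, because a circuit reads an ordered tuple while a node sees a multiset. The original proof simulates the circuit gate by gate. It balances the circuit, embeds it and a modified halting circuit in the graph, and schedules which nodes compute, keep their values or are reset in each layer. We instead give affine maps $L_{jr}$ with
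\[
 \sum_{j,r}L_{jr}(z_j)=z_1,\qquad \sum_{j,r}L_{jr}(z_j)^3=z_2,\qquad\dots,\qquad \sum_{j,r}L_{jr}(z_j)^{2k-1}=z_k .
\]
In one layer the nodes of a clique apply these maps. In the next, each node recovers $\bar z$ and evaluates the circuit as a black box. No normal form or schedule is needed. The period is two even if the depth of the circuits grows with the input length, a case in which spending one layer per level would require a further argument.

From networks to circuits, the original proof has three constructions, two of which rest on a composition theorem with its own gadgets. We replace all of this by a loop with three instructions.

\medskip\noindent\textbf{Comparison to previous work.}
We know of no proof of the correspondence other than that of \citet{B26}. From that paper and from \citet{B24} we keep several devices: identifying nodes by their degrees, signalling termination by many equal values, testing equality by interpolation, listing neighbours from the adjacency matrix, and freezing nodes that finish early. \citet{B26} also run a whole circuit inside a node, but only when it computes a symmetric function.

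Merging nested loops is folklore \citep{Harel}, and node identifiers are known to make GNNs very expressive \citep{Loukas}. Power sums are a standard way to represent a multiset by a tuple \citep{Zaheer}; we use them in the opposite direction. The closest relative of our identity is due to \citet{Shpilka}, who cancels power sums with complex roots of unity to write arbitrary polynomials as symmetric polynomials of affine forms. Our real version combines two standard tools, a Jacobian and scaling argument and Kronecker substitution.

\medskip\noindent\textbf{Organisation.}
Sections~\ref{sec:circ} and~\ref{sec:net} recall the two models. Section~\ref{sec:rel} states the simulations and explains the idea of each. Complete proofs are in the appendix.

\section{Recurrent Arithmetic Circuits}\label{sec:circ}

The models are those of \citet{B26}. We write $[n]=\{1,\dots,n\}$ and mark tuples with a bar. An equation between partial functions asserts that one side is defined exactly when the other is.

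An \emph{arithmetic circuit} is a directed acyclic graph of input gates, real constants, addition and multiplication gates of unbounded fan-in, and output gates. Throughout, $\F$ is a fixed class $\mathrm{FAC}^i_\R[\mathcal B]$. An \emph{$\F$-family} has one circuit for each number $n$ of inputs, of polynomial size and depth $O(\log^i n)$, and may use unary gates from the set $\mathcal B$ of functions $\R\to\R$. For any further set $\A$ of such functions, $\F[\A]$ also allows gates from $\A$. We put $\F_s=\F[\{\sign\}]$, where $\sign(x)$ is $1$ for $x>0$ and $0$ otherwise.

\begin{definition}
A \emph{recurrent circuit} has an underlying arithmetic circuit whose variables, the \emph{memory gates}, are $n$ input gates and some auxiliary gates with initial values $\bar a$. Each memory gate is assigned a gate called its \emph{predecessor}. There are also a list of \emph{halting gates} and a $\{0,1\}$-valued \emph{halting function} $\halt$.

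In iteration $t=1,2,\dots$ the underlying circuit is evaluated, giving the halting gates values $\bar v$. If $\halt(t,\bar v)=1$, the values of the output gates are returned. Otherwise each memory gate takes the value of its predecessor.

A sequence $(C_n)_{n\in\N}$ of recurrent circuits is a \emph{$\rec{\F_s}{\F[\A]}$-family} if the underlying circuits obey the restrictions of $\F[\A]$ in terms of $n$ and the halting functions come from one $\F_s$-family. The same notation denotes the class of partial functions so computed.
\end{definition}

By appending a sign gate, we assume that every circuit deciding about halting is $\{0,1\}$-valued on all real arguments. It is convenient to write recurrent circuits as follows.

\begin{definition}
A \emph{loop} of width $k$ consists of circuits $I\colon\R^n\to\R^k$, $F\colon\R^k\to\R^k$ and $H\colon\R^{1+k}\to\{0,1\}$, and a list of output coordinates. Its run on $\bar x$ is
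\[
 \bar z^{\,0}=I(\bar x),\qquad \bar z^{\,t}=F(\bar z^{\,t-1}).
\]
It returns the output coordinates of $\bar z^{\,t}$ for the least $t\ge1$ with $H(t,\bar z^{\,t})=1$. In an \emph{$\F[\A]$-loop family}, $I$ and $F$ obey the restrictions of $\F[\A]$ and $H$ those of $\F_s$, all in terms of $n$.
\end{definition}

By adding idle coordinates, we always take the width in a family to be a strictly increasing polynomial $k(n)>n$ with coefficients in $\N$.

\begin{lemma}\label{lem:loop}
The $\F[\A]$-loop families compute exactly the functions in $\rec{\F_s}{\F[\A]}$. When passing from a circuit to a loop, one can take $I(\bar x)=(\bar x,\bar a,\bar 0)$.
\end{lemma}

\section{Network Model}\label{sec:net}

A \emph{labelled graph} $\G$ is an undirected graph with an ordered node set and a real \emph{feature value} $h^{0}_v$ at each node $v$. A function is \emph{tail-symmetric} if it is invariant under permuting all arguments but the first. The prefix $t$ restricts a class to its tail-symmetric functions.

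\begin{definition}
A \emph{recurrent C-GNN} $\NN$ consists of a periodic sequence of layers $(f^{(\ell)},\sigma^{(\ell)})_{\ell\ge1}$ and a tail-symmetric halting function $\halt$. Each \emph{rule} $f^{(\ell)}$ is a tail-symmetric real function of any number of arguments, and $\sigma^{(\ell)}\colon\R\to\R$ is an \emph{activation function}. At a node $v$ with neighbours $u_1,\dots,u_m$, layer $\ell$ computes
\[
 h^{\ell}_v=\sigma^{(\ell)}\bigl(f^{(\ell)}(h^{\ell-1}_v,h^{\ell-1}_{u_1},\dots,h^{\ell-1}_{u_m})\bigr).
\]
The result $f_\NN(\G)$ is the graph labelled by $\bar h^{\ell}$ for the least $\ell\ge1$ with $\halt(\ell,\bar h^{\ell})=1$. It is undefined if no such layer is reached.
\end{definition}

We call $\NN$ a $\rec{t\F_s}{(\mathfrak K,\A)}$-GNN if its halting function is in $t\F_s$, its rules are in the class $\mathfrak K$ and its activation functions are in $\A$. It has inner recurrence if $\mathfrak K$ is a recurrent class. In the special case that it stops after a fixed number of layers, it has no outer recurrence and is called a $(\mathfrak K,\A)$-GNN.

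\section{Relations Between Recurrent Circuits and Recurrent GNNs}\label{sec:rel}

\subsection{Overview of Results}

Table~\ref{tab} matches our statements with the original ones. The main correspondence consists of Theorems~\ref{thm:tocirc} and~\ref{thm:outer}. Since $\A$ may contain $\sign$, Theorem~\ref{thm:outer} applies to every circuit family produced by Theorem~\ref{thm:tocirc}. For outer recurrence the two directions now use exactly the same gate types.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Simulation & \citet{B26} & Here & Change in the statement\\
\midrule
networks by circuits & Thms.~2, 3, Cor.~1 & Thm.~\ref{thm:tocirc} & stated jointly\\
circuits by outer recurrence & Thm.~4 & Thm.~\ref{thm:outer} & no sign in the rules; period two\\
the same, $\A$ as activations & Thm.~5 & Thm.~\ref{thm:global} & no sign in the rules; see below\\
circuits by inner recurrence & Thm.~6 & Thm.~\ref{thm:inner} & no symmetry assumption\\
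\bottomrule
\end{tabular}
\caption{The simulations and their counterparts.}\label{tab}
\end{table}

Theorem~\ref{thm:global} has one hypothesis that the original statement lacks: the circuits of the family must use the same sequence of activation functions. The original proof uses this tacitly, and Lemma~\ref{lem:counter} shows that the statement is false if it is dropped.

\subsection{Simulating Recurrent GNNs With Recurrent Arithmetic Circuits}\label{sec:tocirc}

Let $\langle\G\rangle$ list the entries of the adjacency matrix of $\G$ and then its feature values.

\begin{theorem}\label{thm:tocirc}
For every $\rec{t\F_s}{(\rec{\F_s}{t\F[\A]},\,\A\cup\{\id\})}$-GNN $\NN$ there is an $f\in\rec{\F_s}{\F_s[\A]}$ with $f(\langle\G\rangle)=\langle f_\NN(\G)\rangle$ for all labelled graphs $\G$. If the rules of $\NN$ are in $t\F[\A]$, one can take $f\in\rec{\F_s}{\F[\A]}$.
\end{theorem}

\begin{proof}[Proof Sketch]
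Each iteration advances every unfinished node by one step. Once all nodes have finished, it completes the layer and starts the next. Sign gates are needed only to see whether a node has finished.
\end{proof}

\subsection{Simulating Recurrent Arithmetic Circuits With Recurrent C-GNNs}\label{sec:tognn}

A \emph{symbolic logspace graph encoding} is a logspace-computable map from descriptions of recurrent circuits $C$ to graphs. Each node is labelled by a natural number not exceeding the number of nodes, or by the name of an input, auxiliary or constant gate. Replacing the names by their initial values on input $\bar x$ gives a labelled graph $\G(C,\bar x)$.

\begin{definition}
A network \emph{simulates} a family $(C_n)$ if there is such an encoding with the following property. For all $n$ and $\bar x\in\R^n$, the network halts on $\G(C_n,\bar x)$ exactly when $C_n$ halts on $\bar x$, and then the outputs of $C_n$ are the final values of nodes that depend only on $n$.
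\end{definition}

This implies the requirement of \citet{B26} that the outputs occur among the final values. All three simulations below use the next lemma. For a real tuple $\bar y$ of any length, put
\[
 p_e(\bar y)=\sum_r y_r^e,\qquad P_k(\bar y)=\bigl(p_1(\bar y),p_3(\bar y),\dots,p_{2k-1}(\bar y)\bigr).
\]
The map $P_k$ is symmetric and ignores zero entries. It has circuits of constant depth and of size polynomial in $k$ and $|\bar y|$.

\begin{lemma}\label{lem:power}
Let $k\ge1$ and $R=4k^2+2$. There are affine maps $L_{jr}\colon\R\to\R$ for $j\in[k]$ and $r\in[R]$, with $L_{jR}=\id$, such that
\[
 P_k\bigl((L_{jr}(z_j))_{j\in[k],\,r\in[R]}\bigr)=\bar z\qquad\text{for all }\bar z\in\R^k .
\]
\end{lemma}

\medskip\noindent\textbf{Simulation with Outer Recurrent C-GNNs}

\begin{theorem}\label{thm:outer}
Every $\rec{\F_s}{\F[\A]}$-family is simulated by a $\rec{t\F_s}{(t\F[\A],\{\id\})}$-GNN of period two.
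\end{theorem}

\begin{proof}[Proof Sketch]
Node $(j,r)$ of a clique stores coordinate $j$ of the state of the loop. It alternately applies $L_{jr}$ to its own value and coordinate $j$ of $F\circ P_k$ to all values it sees. The halting function also reads the state through $P_k$.
\end{proof}

To use the functions of $\A$ only as activation functions, one has to restrict the circuits.

\begin{definition}
A recurrent circuit is in \emph{predecessor form} if all paths from memory gates to any given gate have the same length (its \emph{level}), the gates on each positive level have the same type, and all halting gates and predecessors of memory gates come after the last level of $\A$-gates. Its \emph{activation sequence} lists the types of the levels of $\A$-gates in order.
\end{definition}

\begin{theorem}\label{thm:global}
Every $\rec{\F_s}{\F[\A]}$-family of circuits in predecessor form with a common activation sequence is simulated by a $\rec{t\F_s}{(t\F,\A\cup\{\id\})}$-GNN.
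\end{theorem}

\begin{proof}[Proof Sketch]
Cut the circuit at its levels of $\A$-gates and spend two layers on each piece.
\end{proof}

\begin{lemma}\label{lem:counter}
For $\F=\mathrm{FAC}^0_\R$ there are a finite set $\A$ and an always halting $\rec{\F_s}{\F[\A]}$-family in predecessor form such that no $\rec{t\F_s}{(t\F_s,\A\cup\{\id\})}$-GNN, under any symbolic encoding, always has the output of the circuit among its final values.
\end{lemma}

\medskip\noindent\textbf{Simulation with Inner Recurrent C-GNNs}

\begin{theorem}\label{thm:inner}
Every $\rec{\F_s}{\F[\A]}$-family is simulated by a $(\rec{\F_s}{t\F[\A]},\{\id\})$-GNN with two layers.
\end{theorem}

\begin{proof}[Proof Sketch]
Start as for Theorem~\ref{thm:outer}, and let the second layer run the whole loop.
\end{proof}

\section{Conclusion}

Once nodes can read ordered tuples, the correspondence follows without looking inside the circuits. \citet{B26} asked whether their restrictions on the simulated circuits can be relaxed. Theorem~\ref{thm:inner} removes symmetry, while Lemma~\ref{lem:counter} shows that some restriction is necessary when $\A$ is available only as activation functions.

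The coefficients of the maps $L_{jr}$ depend only on the width, but they are real numbers obtained by an existence argument. The model allows arbitrary real constants. For uniform versions of the results it would be useful to find explicit rational ones.

\section*{AI Declaration}
This paper and its proofs were written by an AI system.

\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:circ}}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Given a recurrent circuit, take one coordinate for each memory gate, each halting gate and each output gate, and start from $(\bar x,\bar a,\bar 0)$. Let $F$ evaluate the underlying circuit on the memory coordinates and return the values of the predecessors, the halting gates and the output gates. Let $H$ apply $\halt$ to $t$ and the halting coordinates.

Given a loop, use memory $(\bar x,\bar\delta)$ with $\bar\delta=\bar 0$ initially. An iteration computes $\bar z=F(I(\bar x)+\bar\delta)$ and feeds back $(\bar x,\bar z-I(\bar x))$. By induction, iteration $t$ computes $\bar z^{\,t}$. The gates for $\bar z$ supply the outputs and are the halting gates, and $H$ is the halting function. Since $k(n)>n$ is injective, the halting functions belong to one $\F_s$-family.
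\end{proof}

\subsection{Proofs of Section~\ref{sec:tocirc}}

\begin{proof}[Proof of Theorem~\ref{thm:tocirc}]
Let $d$ be the period of $\NN$. We give a loop for inputs $(M,\bar h)$, where $M$ is the adjacency matrix of a graph on $[N]$. By Lemma~\ref{lem:loop} this suffices.

For $s,c\in S=\{0,\dots,N+d\}$, the truth value of $s=c$ is
\[
 \chi[s=c]=\prod_{c'\in S\setminus\{c\}}\frac{s-c'}{c-c'} .
\]
A circuit can thus distinguish cases on such numbers by evaluating all cases, multiplying by the truth values and adding. This costs constant extra depth and no sign gates. In particular, it can compute the degree $\sum_uM_{vu}$ of $v$ and the value of the $r$th neighbour of $v$, which is
\[
 \sum_u M_{vu}\,\chi[M_{v1}+\dots+M_{vu}=r]\,h_u .
\]

Write each rule as a loop family, using Lemma~\ref{lem:loop}. For a non-recurrent rule, let $I$ compute it and take $F=\id$ and $H=1$. Pad the loops with at most $N+1$ inputs to a common width, with the output in the first coordinate.

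The state consists of $M$, $\bar h$, a layer count $\ell$, a phase $\varphi\in[d]$, a bit $b$, and for each node $v$ a tuple $\bar w_v$, a counter $t_v$ and a bit $b_v$. Let $(I_v,F_v,H_v)$ be the loop of $f^{(\varphi)}$ with $\deg(v)+1$ inputs. It is selected by a case distinction, as are $\sigma^{(\varphi)}$ and the next phase. The operation \Load{} sets, for all $v$,
\[
 \bar w_v\gets I_v(h_v,\text{values of the neighbours of }v),\qquad t_v\gets0,\qquad b_v\gets0 .
\]
The initialisation sets $\ell=b=0$ and $\varphi=1$ and performs \Load. One step executes the following in order.
\begin{enumerate}[itemsep=0pt]
\item For all $v$ with $b_v=0$: $\ \bar w_v\gets F_v(\bar w_v)$; $\ t_v\gets t_v+1$; $\ b_v\gets H_v(t_v,\bar w_v)$.
\item $b\gets\prod_v b_v$.
\item If $b=1$: $\ h_v\gets\sigma^{(\varphi)}(w_{v,1})$ for all $v$; $\ \ell\gets\ell+1$; $\ \varphi\gets(\varphi\bmod d)+1$; \ \Load.
\end{enumerate}
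The halting test is $b\cdot\halt(\ell,\bar h)$ and the output is $(M,\bar h)$.

After a \Load, each $\bar w_v$ follows the run of the rule at $v$ and stays fixed once that run halts. So $b$ becomes $1$ exactly when the last of these runs halts, and never if one diverges. By induction, the $\ell$th step with $b=1$ sets $\bar h=\bar h^{\ell}$. The test equals $\halt(\ell,\bar h^\ell)$ after that step and $0$ after steps with $b=0$. Hence the loop computes $\langle f_\NN(\G)\rangle$. (On inputs that encode no graph we may stop at once, as the test can recognise them using sign.)

The initialisation and the step each have a constant number of stages. Each stage runs in parallel polynomially many circuits of polynomial size and depth $O(\log^iN)$. The only gates beyond those of $\F[\A]$ are the sign gates in the $H_v$, and for non-recurrent rules $H_v=1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:tognn}}

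\subsubsection{Encoding}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $D=4k^2$. We first show that the odd power sums $p_1,p_3,\dots,p_{D-1}$ of a tuple $\bar u\in\R^D$ can be prescribed arbitrarily. They all vanish at $(1,-1,2,-2,\dots,D/2,-D/2)$. At this point the Jacobian $(e\,u_r^{e-1})_{e,r\in[D]}$ of $(p_1,p_2,\dots,p_D)$ is invertible, being a Vandermonde matrix on distinct points with rescaled rows. By the inverse function theorem, every sufficiently small vector of odd power sums is attained. Since $p_e(\lambda\bar u)=\lambda^ep_e(\bar u)$, every vector is attained.

Now fix $j\in[k]$. Choose $\bar u$ with $p_{2j-1+2k}(\bar u)=1/(2j-1)$ and with all other odd power sums of order less than $D$ equal to $0$. Put
\[
 L_{jr}(x)=u_r\,(1+u_r^{2k}x)\qquad(r\in[D]).
\]
For odd $e<2k$ the binomial theorem gives
\[
 \sum_{r=1}^{D}L_{jr}(x)^e=\sum_{s=0}^{e}\binom es\,p_{e+2ks}(\bar u)\,x^s .
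\]
Each index $e+2ks$ is odd and less than $D$, and it determines $(e,s)$ by division by $2k$. So only the term with $(e,s)=(2j-1,1)$ survives, and the sum is $x$ if $e=2j-1$ and $0$ otherwise. The two further maps $L_{j,R-1}=-\id$ and $L_{jR}=\id$ cancel in every odd power sum. Set $x=z_j$ and sum over $j$.
\end{proof}

\noindent\textbf{The graph.}
Given a family $(C_n)$, let $(I,F,H)$ be the loop for $C_n$ from Lemma~\ref{lem:loop}, with width $k=k(n)$ and $\bar z^{\,0}=(\bar x,\bar a,\bar0)$. Take $R$ and $L_{jr}$ from Lemma~\ref{lem:power} and let $K=kR$. The graph is a clique of $K$ \emph{registers} $(j,r)\in[k]\times[R]$, with $K^2+s$ leaves attached to the $s$th register in lexicographic order. Register $(j,r)$ is labelled with the symbol for $z^0_j$, and the leaves with $0$. This is a symbolic logspace encoding: the transducer counts the input and auxiliary gates and then prints the graph using polynomially bounded counters.

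The $s$th register has degree $K^2+K-1+s$, which lies strictly between $K^2$ and $(K+1)^2$, and $K$ increases strictly with $n$. So the degree of a node tells whether it is a leaf, and for a register it determines $(n,j,r)$. The number $N$ of nodes also determines $n$. A circuit family has a separate circuit for each arity, so we may specify a rule separately for the leaves and for each $(n,j,r)$, and a halting function separately for each $n$. Unused arities get the constant $0$. The register degrees and $N$ exceed $n$ and are polynomial in $n$, so size and depth bounds in $n$ are also bounds in the arity.

\medskip\noindent\textbf{The two rules.}
For a map $G\colon\R^k\to\R^k$, define the following tail-symmetric rules.
\begin{itemize}[itemsep=0pt]
\item \Send: register $(j,r)$ applies $L_{jr}$ to its own value. Leaves return $0$.
\item \Receive$(G)$: register $(j,r)$ returns coordinate $j$ of $G(P_k(\bar y))$, where $\bar y$ lists its own value and those of its neighbours. Leaves return $1$.
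\end{itemize}
Say that the graph \emph{holds} $\bar z$ if every register $(j,r)$ has value $z_j$, whatever the values of the leaves. Initially it holds $\bar z^{\,0}$. Every register sees all registers, and $P_k$ ignores zeros. Lemma~\ref{lem:power} therefore gives:
\begin{itemize}
\item[$(*)$] If the graph holds $\bar z$, then after \Send{} we have $P_k(\bar y)=\bar z$, both for the values $\bar y$ seen by any register and for the list $\bar y$ of all values. After a subsequent \Receive$(G)$ the graph holds $G(\bar z)$.
\end{itemize}

\subsubsection{Simulation with Outer Recurrent C-GNNs}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Alternate \Send{} and \Receive$(F)$, which are in $t\F[\A]$. Use the $t\F_s$ halting function
\begin{equation}\label{eq:halt}
 \halt(\ell,\bar y)=\sign(\ell-1)\cdot\sign\Bigl(\frac N2-\sum_v\sign(y_v^2)\Bigr)\cdot H\Bigl(\frac{\ell-1}2,\,P_k(\bar y)\Bigr).
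\end{equation}
The middle factor tests whether more than half of the values are zero. More than half of the nodes are leaves, so this factor is $1$ after \Send{} and $0$ after \Receive. By $(*)$ the graph holds $\bar z^{\,t}$ after layer $2t$. Hence \eqref{eq:halt} equals $H(t,\bar z^{\,t})$ after layer $2t+1$ for $t\ge1$, and $0$ after all other layers. The network thus halts exactly when the loop does. At that moment register $(j,R)$ has value $z^t_j$, because $L_{jR}=\id$.
\end{proof}

\begin{remark}
\citet{B26}, whose rules use sign, note that their halting function has constant depth. If the rules may use sign, the same holds here. Let $F$ maintain $t$ and the value of $H$ in two more coordinates; then the last factor of \eqref{eq:halt} only reads a coordinate.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\sigma_1,\dots,\sigma_q$ be the activation sequence and put $\sigma_{q+1}=\id$. Gates not reachable from a memory gate have fixed values, and we treat them as constants. Every gate on a positive level then reads only constants and the previous level. A level of output gates has no successors, so it is the last. Taking $k$ at least the size of the circuit and cutting at the levels of $\A$-gates, we obtain
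\[
 F=(\sigma_{q+1}\circ G_{q+1})\circ\dots\circ(\sigma_1\circ G_1).
\]
Here the $G_s\colon\R^k\to\R^k$ are $\F$-circuits, the $\sigma_s$ act on every coordinate, and spare coordinates are ignored. If some $\sigma_s$ is identically zero, replace it by $\id$ and $G_s$ by $0$. We can then choose reals $c_s$ with $\sigma_s(c_s)\ne0$.

One period of the network consists, for $s=1,\dots,q+1$, of \Send{} with activation $\id$ followed by \Receive$(G_s)$ with activation $\sigma_s$. By $(*)$ the graph holds $\bar z^{\,t}$ after $t$ periods.

To mark the start of a period, add $N+1$ isolated nodes labelled $0$. Their rule returns $0$ in the first layer of a period, $1$ in the other \Send{} layers, and $c_s$ in \Receive$(G_s)$. More than half of all values are now zero exactly after the first layer of each period, and there the new nodes do not affect $P_k$. Conclude as for Theorem~\ref{thm:outer}, using \eqref{eq:halt} with $2N+1$ in place of $N$ and $(\ell-1)/(2q+2)$ in place of $(\ell-1)/2$.
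\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Let $\rho(x)$ be the denominator of $x$ in lowest terms if $x$ is rational, and $0$ otherwise. It has countable range and is unbounded on every open interval. Put $\A=\{\rho,\id\}$.

The circuit $C_1$ applies a $\rho$-gate and then a unary addition gate, and halts at once. For $n\ge2$, the circuit $C_n$ applies an $\id$-gate to its first input, adds $-1$, and halts when the result is at most $0$. In both cases the addition gate feeds the output and is the predecessor of all input gates. These circuits are in predecessor form and always halt. Let $x$ be the first input and set the others to $0$. Then $C_1$ returns $\rho(x)$, and $C_2$ returns $x-t$ for $x\in(t-1,t]$ and integers $t\ge1$.

Suppose a network as in the statement exists. Until it first applies $\rho$, each feature value and each value of its halting function is piecewise polynomial in $x$ with finitely many pieces, since $+$, $\times$ and $\sign$ preserve this property.

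Assume it never applies $\rho$, and consider the graph for $C_1$. Some layer is the halting layer for uncountably many $x$, and hence on an open interval. On a bounded open subinterval all final values are polynomials in $x$, so they are bounded and cannot always include $\rho(x)$.

So the network first applies $\rho$ in some layer $\ell$. Consider the graph for $C_2$. Only countably many labellings can occur after layer $\ell$, so the runs that get this far produce only countably many final values. In runs that stop earlier, each final value is $Q(x)$ for some $Q$ in a fixed finite set of polynomials. For every $t\ge1$, one of these polynomials must therefore agree with $x-t$ at uncountably many points, and so equal $x-t$. This contradicts the finiteness of the set.
\end{proof}

\subsubsection{Simulation with Inner Recurrent C-GNNs}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
The first layer is \Send. In the second, leaves return $0$ at once, and register $(j,r)$ runs the loop $(P_k,F,H)$ with output coordinate $j$. This rule is in $\rec{\F_s}{\F[\A]}$ by Lemma~\ref{lem:loop}, and it is symmetric because it reads its arguments only through $P_k$. By $(*)$ every register starts from $\bar z^{\,0}$. So the registers halt exactly when $C_n$ halts on $\bar x$, and then the graph holds the final state of the loop.
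\end{proof}

\end{document}
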